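# Approximate Reversibility of Perfect Plasticity with a Symmetric Yield Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the residual stress that a Dirichlet control has created in a perfectly plastic body can be removed by the same control. The model is quasi-static small strain plasticity without exterior loads and with a pressure-insensitive yield set $K$. If $K=-K$, the answer is positive for every Lipschitz body, every elasticity tensor and every closed linear space of boundary displacements, even a one-dimensional one. Any two stress fields attainable from the stress-free state can be steered into each other up to an arbitrarily small $L^2$-error, with any prescribed net displacement from that space. (In a fully clamped body, stresses are taken modulo a constant pressure.) The removal is achieved in mean square by random loading programs that depend neither on the material nor on its history. If $K\neq-K$, reversibility fails for some elasticity tensor and some control space. For the von Mises condition, we also characterize when all admissible initial stresses can be relieved simultaneously. An example shows that exact removal is impossible in general.

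**Key words.** Perfect plasticity, residual stress, approximate controllability, Dirichlet control, sweeping process, demagnetization

**AMS subject classifications.** 74C05, 93B05, 47J40, 49J20

## 1. Introduction

We study the stresses that can be produced, and removed again, through the Dirichlet data $u_D$ of the system
$$
\begin{aligned}
&-\operatorname{div}\sigma=0,\qquad \sigma=\mathbb C(\nabla^su-z),\qquad \dot z\in\partial I_{\mathcal K(\Omega)}(\sigma)\quad\text{in }\Omega,\\
&u=u_D\ \text{ on }\Gamma_D,\qquad \sigma\nu=0\ \text{ on }\Gamma_N,\qquad \sigma(0)=\sigma_0.
\end{aligned}\tag{1.1}
$$
The unknowns are the displacement $u$, the stress $\sigma$ and the plastic strain $z$. The set $\mathcal K(\Omega)$ consists of the stress fields with values in a yield set $K$. Meyer and Walther [9] use (1.1) as state equation of the stress tracking problem
$$
\min\ \tfrac12\|\sigma(T)-\sigma_d\|_{L^2}^2+\tfrac\alpha2\|\dot\ell\|^2_{L^2(0,T;\mathcal X_c)}
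\quad\text{s.t.}\quad u_D=\mathcal G\ell+\mathfrak a,\quad \ell(0)=\ell(T)=0.\tag{P}
$$
The offset $\mathfrak a$ fixes the final shape, and a largely arbitrary linear operator $\mathcal G$ describes the actuators. In their numerical experiment, the optimizer overstretches a beam and pushes it back, which leaves almost no stress.

This suggests the following question. *Can the actuators always remove the stresses that they have caused, whatever the body and whatever $\mathcal G$?* There are good reasons to doubt it. Running a loading history backwards does not undo the plastic flow. Moreover, the residual stresses fill an infinite-dimensional set, while the range of $\mathcal G$ may be a line.

We show that the answer is nevertheless positive, up to an arbitrarily small error. The assumptions are listed in section 2, and the essential one is $K=-K$. It covers the criteria of von Mises and Tresca. If $\Gamma_N=\emptyset$, all statements are meant modulo the constant pressure enforced by a change of volume. Let $\mathcal R$ be the closure of the set of stresses attainable from $\sigma_0=0$.

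- Starting from zero stress, an explicit sequence of $N$ alternating strokes realizes any displacement available to the actuators, with a final stress of order at most $N^{-1/2}\log N$ (Theorem 4.3).
- Every stress in $\mathcal R$ can be steered arbitrarily close to every other one, with any available net displacement (Theorem 5.2). This is our main result. The return to zero requires no knowledge of the material or the initial stress (Theorem 5.3).
- For the von Mises condition, all admissible initial stresses can be relieved simultaneously if and only if almost every point can be brought arbitrarily close to yield from the stress-free state (Theorem 6.2).
- Reversibility for all elasticity tensors and all actuators characterizes the symmetric yield sets (Theorem 8.1).

We now relate these results to the literature. The existence theory for (1.1) is found in [14, 3], and the stress solves a sweeping process in the sense of Moreau [11]. Optimal control is analyzed in [17] with hardening and in [9, 10] without. These works address existence, approximation and optimality conditions, but not which stresses are attainable. Erasing memory by an alternating input of decreasing amplitude is the classical idea of demagnetization. For scalar Prandtl–Ishlinskii and Preisach operators, it is justified by an explicit description of the memory [1, 8], which is not available for (1.1). Tourabi, Guélin, Favier and Nowacki [16] discuss tensorial demagnetization-like processes for a constitutive model in which the recovery of a neutral state had been introduced as an assumption. For loads of constant amplitude, the approach to a steady cycle is studied in [4, 8, 6]. We are not aware of an earlier reversibility theorem for (1.1) or for general vectorial sweeping processes with restricted inputs.

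The proof has two parts. First, we compare each half-cycle of an alternating load with the mirror image of the previous one, a device known from anti-periodic solutions [13]. We observe that the errors caused by a changing amplitude telescope. Hence a stress can be erased as soon as it can be turned into its negative. Second, we show that this is possible for every stress in $\mathcal R$. No compactness is available here. We replace it by a stationary response to random loading, obtained from Browder's fixed point theorem [2]. The link between such random fixed points and synchronization is familiar in random dynamical systems [12], and invariant measures of random nonexpansive maps are studied in [7].

The plan is as follows. Sections 2 and 3 fix the setting. Section 4 treats alternating loads, and section 5 contains the main result. Arbitrary initial stresses are the subject of section 6. In section 7 we return to (P), and section 8 presents the counterexamples.

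## 2. Notation and Standing Assumptions

**Notation.** We write $\mathbf H^1(\Omega)=H^1(\Omega;\mathbb R^n)$ and $\mathbb L^p(\Omega)=L^p(\Omega;\mathbb R^{n\times n}_s)$. The $L^2$-scalar product is $(\cdot,\cdot)$, the Frobenius norm is $|\cdot|$, and $\tau^D=\tau-\frac1n(\operatorname{tr}\tau)I$. Generic constants are denoted by $c$.

**Domain.** The set $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded connected Lipschitz domain. The part $\Gamma_D\subset\partial\Omega$ is closed and of positive measure, and $\Gamma_N=\partial\Omega\setminus\Gamma_D$. The space $\mathbf H^1_D(\Omega)$ is the closure in $\mathbf H^1(\Omega)$ of the smooth fields that vanish near $\Gamma_D$.

**Material.** The tensor $\mathbb C$ is constant, symmetric and positive definite, and $\mathbb A=\mathbb C^{-1}$. We assume $K=K_D+\mathbb RI$, where $K_D$ is a compact convex neighborhood of zero in the trace-free symmetric matrices. Except in Theorem 8.1, we also assume
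$$K=-K.$$

**Stresses.** We equip
$$\mathcal E(\Omega)=\{\tau\in\mathbb L^2(\Omega):(\tau,\nabla^s\varphi)=0\ \ \forall\varphi\in\mathbf H^1_D(\Omega)\}$$
with the scalar product $\langle\sigma,\tau\rangle=(\mathbb A\sigma,\tau)$ and the associated norm $\|\cdot\|$. If $\Gamma_N\ne\emptyset$, let $H=\mathcal E(\Omega)$. If $\Gamma_N=\emptyset$, let $H$ be the orthogonal complement of the constant field $I$ in $\mathcal E(\Omega)$. We set
$$C=H\cap\mathcal K(\Omega),\qquad \rho=\sup_{\tau\in C}\|\tau\|.$$

**Controls.** An arbitrary closed subspace $U\subset\mathbf H^1(\Omega)$ is fixed. It contains the displacements available to the actuators. The elastic response $R:\mathbf H^1(\Omega)\to H$ is defined by $\langle Rv,\tau\rangle=(\nabla^sv,\tau)$ for all $\tau\in H$. It vanishes on $\mathbf H^1_D(\Omega)$.

## 3. State Equation

### 3.1. Definitions and Auxiliary Results

Let $u_D\in H^1(0,T;\mathbf H^1(\Omega))$ and $\sigma_0\in\mathcal E(\Omega)\cap\mathcal K(\Omega)$. By [9, Theorem 3.22], system (1.1) has a unique *reduced solution*. This is a function $\sigma\in H^1(0,T;\mathbb L^2(\Omega))$ with values in $\mathcal E(\Omega)\cap\mathcal K(\Omega)$ and $\sigma(0)=\sigma_0$ such that, for almost all $t$,
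$$(\mathbb A\dot\sigma-\nabla^s\dot u_D,\tau-\sigma)\ge0\qquad\forall\tau\in\mathcal E(\Omega)\cap\mathcal K(\Omega).$$

If $\Gamma_N=\emptyset$, then $\mathcal E(\Omega)\cap\mathcal K(\Omega)=C+\mathbb RI$ and the inequality decouples. The component along $I$ is determined by $\langle\dot\sigma,I\rangle=\int_\Omega\operatorname{div}\dot u_D$, and we discard it from now on. In both cases, the state equation becomes
$$\sigma\in C,\qquad \langle\xi,\tau-\sigma\rangle\le0\quad\forall\tau\in C,\qquad\text{where }\xi:=R\dot u_D-\dot\sigma.\tag{3.1}$$

Let $\sigma_1,\sigma_2$ be solutions with Dirichlet data $u_1,u_2$. Testing each inequality with the other solution gives
$$\tfrac{d}{dt}\|\sigma_1-\sigma_2\|^2\le2\langle R\dot u_1-R\dot u_2,\sigma_1-\sigma_2\rangle,\tag{3.2}$$
and therefore
$$\|\sigma_1(t)-\sigma_2(t)\|\le\|\sigma_1(0)-\sigma_2(0)\|+\int_0^t\|R\dot u_1-R\dot u_2\|\,ds.\tag{3.3}$$
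Testing (3.1) with $\sigma(t\pm h)$, as in [9, Lemma 3.6], yields
$$\langle\xi,\dot\sigma\rangle=0,\qquad \|\xi\|^2+\|\dot\sigma\|^2=\|R\dot u_D\|^2\qquad\text{for almost all }t.\tag{3.4}$$

**Lemma 3.1.** *We have $\|\tau\|\le c\|\tau^D\|_{L^2}$ for all $\tau\in H$. In particular, $\rho<\infty$.*

*Proof.* Write $\tau=\tau^D+pI$, and let $\bar p$ be the mean of $p$. Since $\nabla p=-\operatorname{div}\tau^D$, the inequality of Nečas [5, Chapter I] gives
$$\|p-\bar p\|_{L^2}\le c\|\nabla p\|_{H^{-1}}\le c\|\tau^D\|_{L^2}.$$
If $\Gamma_N=\emptyset$, the same bound for $\bar p$ follows from $\langle\tau,I\rangle=0$. Otherwise there is $\varphi\in\mathbf H^1_D(\Omega)$ with $\int_\Omega\operatorname{div}\varphi\neq0$, and it follows from $(\tau,\nabla^s\varphi)=0$. ∎

### 3.2. Loading Programs

**Definition 3.2 (Programs).** A *program* is a finite sequence $w=(v_1,\dots,v_m)$ of *strokes* $v_i\in U$. Its *length* and its *net displacement* are
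$$|w|=\sum_i\|Rv_i\|,\qquad [w]=\sum_iv_i.$$
Let $u_w$ be the continuous function with $u_w(0)=0$ and $\dot u_w=v_i$ on $(i-1,i)$. The solution of (3.1) with $u_D=u_w$ and initial value $\tau\in C$ is the *trajectory* of $w$ from $\tau$. Its final value is denoted by $S_w\tau$. The *attainable set* is
$$\mathcal R=\overline{\{S_w0:\ w\text{ a program}\}}\subset C.$$

We write $(w,w')$ for $w$ followed by $w'$, and $aw$ for the program with strokes $av_i$. Since (3.1) is rate independent, every program can be run on $[0,T]$.

By (3.3), each $S_w$ is nonexpansive and $(v,\tau)\mapsto S_v\tau$ is continuous. Step functions are dense in $L^2(0,T;U)$. Hence (3.3) also shows that a solution with $\sigma_0\in\mathcal R$ and $\dot u_D\in L^2(0,T;U)$ stays in $\mathcal R$. Finally, $C=-C$ implies
$$S_{-w}(-\tau)=-S_w\tau,\qquad \mathcal R=-\mathcal R.\tag{3.5}$$

## 4. Alternating Programs

### 4.1. The Alternation Inequality

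**Lemma 4.1 (Alternation inequality).** *Let $w$ be a program with $m$ strokes, let $y_0\in C$, and let $a_0,\dots,a_N\in\mathbb R$ with $a_N=0$. For $k=0,\dots,N$, let $Y_k$ be the trajectory of $a_kw$ from $y_k$, and set*
$$y_{k+1}=-Y_k(m),\qquad P_k=\int_0^m\langle R\dot u_w,Y_k\rangle\,dt.$$
*Then the program $(a_0w,-a_1w,\dots,(-1)^{N-1}a_{N-1}w)$ takes $y_0$ to a stress $\sigma$ with*
$$4\|\sigma\|^2\le\|S_{a_0w}y_0+y_0\|^2+2\sum_{k=0}^{N-1}(a_{k+1}-a_k)(P_{k+1}-P_k).\tag{4.1}$$

*Proof.* By (3.5) and induction, the stress after $k$ passes is $(-1)^ky_k$. In particular, $\|\sigma\|=\|y_N\|$. Integrating (3.2) for $Y_{k+1}$ and $Y_k$ gives
$$\|y_{k+2}-y_{k+1}\|^2\le\|y_{k+1}-y_k\|^2+2(a_{k+1}-a_k)(P_{k+1}-P_k).$$
We sum over $k=0,\dots,N-1$ and note that $a_N=0$ implies $y_{N+1}=-y_N$. ∎

For even $N$, let $D_N(w)$ be the alternating program of Lemma 4.1 with $a_k=1-k/N$.

**Corollary 4.2 (Decreasing amplitudes).** *We have $[D_N(w)]=\frac12[w]$ and*
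$$\|S_{D_N(w)}\tau\|^2\le\frac14\|S_w\tau+\tau\|^2+\frac{\rho|w|}{N}\qquad\forall\tau\in C.\tag{4.2}$$

*Proof.* Each of the $N/2$ pairs of passes contributes $[w]/N$ to the net displacement. The sum in (4.1) equals $(P_0-P_N)/N$, and $|P_k|\le\rho|w|$. ∎

### 4.2. Forming with Small Residual Stress

Let $N=2m\ge4$ and $q=m^{1/m}$. Define
$$b_k=b_{N+1-k}=q^k-1,\qquad k=0,\dots,m.$$
Let $k_*$ be the odd number among $m$ and $m+1$. Put $a_{k_*}=b_{k_*}+1$, and $a_k=b_k$ for all other $k$. For $v\in U$ we set
$$F_N(v)=(a_1v,-a_2v,a_3v,\dots,-a_Nv).$$
The amplitudes depend only on $N$, and their sum is at most $N^2$.

**Theorem 4.3 (Forming).** *For every $v\in U$ and every even $N\ge4$, we have $[F_N(v)]=v$ and*
$$\|S_{F_N(v)}0\|^2\le9\rho\,(\rho+\|Rv\|)\,\frac{\log^2N}{N}.\tag{4.3}$$

*Proof.* The indices $k$ and $N+1-k$ have opposite parity. Hence the $b_k$ cancel in the net displacement, which equals $v$.

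We apply Lemma 4.1 with $w=(-v)$, $y_0=0$ and the amplitudes $a_0,\dots,a_{N+1}$. Since $a_0=0$, the first term on the right of (4.1) vanishes. Let $g=-Rv$, let $\tau_*$ maximize $\langle g,\cdot\rangle$ over the weakly compact set $C$, and put
$$Q_k=\langle g,\tau_*\rangle-P_k.$$
Then $0\le Q_k\le2\rho\|g\|$. Testing (3.1) with $\tau_*$ gives
$$a_k\langle g,\tau_*-Y_k\rangle\le-\tfrac12\tfrac d{dt}\|Y_k-\tau_*\|^2,$$
so that $a_kQ_k\le2\rho^2$. Altogether,
$$0\le Q_k\le\frac{2\rho(\rho+\|g\|)}{1+a_k}.$$

Set $a_{-1}=a_{N+2}=0$ and $\Delta a_k=a_{k+1}-2a_k+a_{k-1}$. Summation by parts turns the sum in (4.1) into $\sum_{k=0}^{N+1}Q_k\,\Delta a_k$. Therefore
$$\|S_{F_N(v)}0\|^2\le\rho(\rho+\|g\|)\sum_{k=0}^{N+1}\frac{(\Delta a_k)^+}{1+a_k}.\tag{4.4}$$
For the sequence $b$, extended by zero in the same way, we find
$$\Delta b_0=q-1,\qquad \frac{\Delta b_k}{1+b_k}=\frac{(q-1)^2}{q}\quad(1\le k<m),\qquad \Delta b_m\le0,$$
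and the second half is symmetric. Passing from $b$ to $a$ increases the second differences only at $k_*\pm1$. The increase is $1$, and there $1+a_k\ge m/q$.

Since $q<\frac32$ and $q-1\le q\log q\le\frac{3\log m}{2m}$, the sum in (4.4) is at most
$$2(q-1)+2m(q-1)^2+\frac{2q}m\le\frac{9\log^2m+6\log m+6}{N}\le\frac{9\log^2N}{N}.\qquad∎$$

## 5. Reversibility

In view of (4.2), we look for programs that nearly turn a given stress into its negative.

### 5.1. The Stationary Response to Random Strokes

Fix a symmetric Borel probability measure $\mu$ on $U$ with full support and finite first moment. Since $U$ is separable, a suitable discrete measure will do. Let $\Xi=U^{\mathbb N}$ carry the product measure, with expectation $\mathbb E$. For $\omega=(v_1,v_2,\dots)\in\Xi$, set
$$\vartheta\omega=(v_2,v_3,\dots),\qquad W_m(\omega)=(v_m,\dots,v_2,v_1).$$
One may think of $\omega$ as an infinite loading history in which $v_1$ is the most recent stroke.

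**Proposition 5.1 (Stationary response).** *There is a random variable $X:\Xi\to C$ such that the support $M$ of its law has the following properties.*

(i) *$M=-M$, and $S_wM\subset M$ for every program $w$.*

(ii) *$S_{W_m}Y\to X$ in $L^2(\Xi;H)$ for every random variable $Y:\Xi\to M$.*

*Proof.* The set
$$\mathcal C=\{X\in L^2(\Xi;H):\ X(\omega)\in C\text{ and }X(-\omega)=-X(\omega)\text{ almost surely}\}$$
is nonempty, bounded, closed and convex. Define
$$(\Phi X)(\omega)=S_{v_1}X(\vartheta\omega).$$
By (3.5), $\Phi$ maps $\mathcal C$ into itself. It is nonexpansive, because $S_{v_1}$ is nonexpansive and $\vartheta$ preserves the measure. Browder's theorem [2] states that a nonexpansive self-map of such a subset of a Hilbert space has a fixed point. Let $X$ be one. Iteration gives
$$X=S_{W_m}(X\circ\vartheta^m)\quad\text{almost surely}.\tag{5.1}$$
Here $X\circ\vartheta^m$ is independent of $v_1,\dots,v_m$ and has the same law $\lambda$ as $X$.

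The measure $\lambda$ is symmetric, so $M=-M$. By (5.1) with $m=1$, it is the image of $\mu\otimes\lambda$ under the continuous map $(v,\tau)\mapsto S_v\tau$. This map therefore sends the support $U\times M$ into $M$, which proves (i).

For (ii), let $X_m=\mathbb E[X\,|\,v_1,\dots,v_m]$. By martingale convergence, $X_m\to X$ in $L^2(\Xi;H)$. The functions
$$\phi_m(\tau)=\|S_{W_m}\tau-X_m\|_{L^2(\Xi;H)}$$
are $1$-Lipschitz on $C$. By (5.1) and independence,
$$\int_C\phi_m^2\,d\lambda=\mathbb E\|X-X_m\|^2\to0.$$
If $\tau\in M$ and $r>0$, then the ball $B_r(\tau)$ has positive $\lambda$-measure, and $\phi_m\ge\phi_m(\tau)-r$ on it. Hence $\limsup_m\phi_m(\tau)\le r$ for every $r>0$.

This proves (ii) for constant $Y$, and thus for every $Y$ with finitely many values in $M$. Every $M$-valued random variable is an $L^2$-limit of such variables. Since the maps $S_{W_m}$ are nonexpansive, (ii) follows. ∎

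Note that $Y$ may depend on the strokes. This will be needed in Theorem 5.3.

### 5.2. Steering Between Attainable Stresses

**Theorem 5.2 (Approximate reversibility).** *Under the assumptions of section 2, in particular $K=-K$, let $\sigma_0,\sigma_1\in\mathcal R$, $v\in U$ and $\varepsilon>0$. Then there is a program $w$ with*
$$[w]=v\qquad\text{and}\qquad\|S_w\sigma_0-\sigma_1\|\le\varepsilon.$$
*Moreover, the set $M$ of Proposition 5.1 equals $\mathcal R$.*

*Proof.* Let $\tau,\tau'\in M$. The event $\|X-\tau'\|<\varepsilon$ has positive probability, and $S_{W_m}\tau\to X$ in probability. For large $m$, some realization of $W_m$ therefore satisfies $\|S_{W_m}\tau-\tau'\|<2\varepsilon$. Since $\varepsilon$ is arbitrary,
$$\inf_w\|S_w\tau-\tau'\|=0\qquad\forall\tau,\tau'\in M.\tag{5.2}$$

Since $M=-M$, we may take $\tau'=-\tau$. By (4.2), suitable $w$ and $N$ then make $S_{D_N(w)}\tau$ arbitrarily small. As $M$ is closed and invariant, we conclude that $0\in M$. Invariance now gives $\mathcal R\subset M$, and (5.2) with $\tau=0$ gives $M\subset\mathcal R$.

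By (5.2), there are programs $w_0,w_1$ with $\|S_{w_0}\sigma_0\|\le\varepsilon/3$ and $\|S_{w_1}0-\sigma_1\|\le\varepsilon/3$. We set
$$w=\big(w_0,\ F_N(v-[w_0]-[w_1]),\ w_1\big).$$
Then $[w]=v$. For large $N$, the estimate follows from (4.3) and nonexpansiveness. ∎

The return to zero can be carried out without any information on the body. For $v\in U$ and $N=4m^2$, define the random program
$$V_m=\big(W_m,\ D_N(-W_m),\ F_N(v-\tfrac12[W_m])\big).$$
Thus one draws $m$ strokes, repeats them with alternating sign and decreasing amplitude, and finally corrects the shape. The construction does not involve $\mathbb C$, $K$ or $\sigma_0$.

**Theorem 5.3 (Universal stress relief).** *We have $[V_m]=v$, and $\mathbb E\|S_{V_m}\sigma_0\|^2\to0$ for every $\sigma_0\in\mathcal R$.*

*Proof.* The net displacement follows from Corollary 4.2 and Theorem 4.3. Let $\tau_m=S_{W_m}\sigma_0$. By (3.5),
$$\|S_{-W_m}\tau_m+\tau_m\|=\|\tau_m-S_{W_m}(-\tau_m)\|\le2\|\tau_m-X\|+\|X-S_{W_m}(-X)\|.$$
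Both terms on the right tend to zero in $L^2(\Xi)$, by Proposition 5.1(ii) with $Y=\sigma_0$ and $Y=-X$. Since $\mathbb E|W_m|\le cm$, estimate (4.2) shows that $S_{D_N(-W_m)}\tau_m\to0$ in mean square.

The last block increases the norm by at most $\|S_{F_N(v-[W_m]/2)}0\|$. By (4.3), the mean square of this quantity is at most $cm\log^2N/N$, which tends to zero. ∎

*Remark 5.4.* Sections 4 and 5 only use that $C$ is a nonempty, bounded, closed, convex and symmetric subset of a separable Hilbert space. They apply to every sweeping process (3.1) with such a set, for instance to spring networks with symmetric elastic limits and no applied forces.

## 6. Arbitrary Initial Stresses

An initial stress of a different origin need not lie in $\mathcal R$. To treat it, we quantify the fact that two solutions at constant distance differ by a constant. This fact is known from the study of periodic loading [8, 6].

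**Lemma 6.1.** *For every program $w$ with $m$ strokes and every $\eta>0$, there is $\kappa>0$ with the following property. If the difference $e$ of two trajectories of $w$ satisfies $\|e(0)\|^2-\|e(m)\|^2\le\kappa$, then $\|e(t)-e(0)\|\le\eta$ for all $t\in[0,m]$.*

*Proof.* Since $\|e\|$ is nonincreasing, it suffices to treat a single stroke $v$. Put $g=Rv$. Continue both trajectories $\sigma_1,\sigma_2$ to $[0,2]$ with the same input rate, and let $\xi_i=g-\dot\sigma_i$. For $0<h\le1$, set
$$\delta_h\sigma_i(t)=\frac{\sigma_i(t+h)-\sigma_i(t)}h,\qquad \Lambda_i(t)=\frac1h\int_t^{t+h}\|\dot\sigma_i\|^2\,ds.$$
Testing (3.1) with $\sigma_i(t+h)$ and using (3.4), we get
$$\langle\dot\sigma_i,\delta_h\sigma_i\rangle\ge\langle g,\delta_h\sigma_i\rangle=\Lambda_i\ge\|\delta_h\sigma_i\|^2.$$
Consequently,
$$\int_0^1\|\dot\sigma_i-\delta_h\sigma_i\|^2dt\le\int_0^1\big(\|\dot\sigma_i\|^2-\Lambda_i\big)dt\le\int_0^h\|\dot\sigma_i\|^2dt\le h\|g\|^2.\tag{6.1}$$

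Next we test each inequality with the other solution at time $t+h$ and add. This gives
$$h\big(\langle\xi_1,\delta_h\sigma_2\rangle+\langle\xi_2,\delta_h\sigma_1\rangle\big)\le\langle\xi_1-\xi_2,\sigma_1-\sigma_2\rangle=-\tfrac12\tfrac d{dt}\|e\|^2.$$
By (3.4), we have $\|\dot e\|^2=\langle\xi_1,\dot\sigma_2\rangle+\langle\xi_2,\dot\sigma_1\rangle$ and $\|\xi_i\|\le\|g\|$. With (6.1), we arrive at
$$\int_0^1\|\dot e\|^2dt\le\frac\kappa{2h}+2\sqrt h\,\|g\|^2.$$
It remains to choose first $h$ and then $\kappa$ small. ∎

For the rest of this section, let $K=\{\tau:|\tau^D|\le\gamma\}$. Choose a dense sequence $(\tau_i)$ in $\mathcal R$ and set
$$\beta(x)=\sup_i|\tau_i^D(x)|.$$
Every $\tau\in\mathcal R$ satisfies $|\tau^D|\le\beta$ almost everywhere. Hence $\beta$ is independent of the sequence, up to null sets. It is the highest stress level that the actuators can produce at $x$ from the stress-free state.

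**Theorem 6.2 (Relief of all initial stresses).** *For the von Mises condition, the following are equivalent.*

(i) *$\beta=\gamma$ almost everywhere in $\Omega$.*

(ii) *For every $\varepsilon>0$, there is a program $w$ such that $\|S_w\sigma_0\|\le\varepsilon$ for all $\sigma_0\in C$.*

(iii) *$\mathbb E\sup_{\sigma_0\in C}\|S_{V_m}\sigma_0\|^2\to0$.*

*Proof.* **(i) implies (ii).** Fix $\varepsilon>0$. We claim that there are $k\in\mathbb N$ and $\eta\in(0,1]$ such that, for $e\in H$,
$$\operatorname{dist}(e\pm\tau_i,C)\le\eta\ \text{ for both signs and all }i\le k\quad\Longrightarrow\quad\|e\|\le\varepsilon.\tag{6.2}$$
Partition $\Omega$ into measurable sets $\Omega_1,\dots,\Omega_k$ such that $|\tau_i^D|=\max_{j\le k}|\tau_j^D|$ on $\Omega_i$. The premise of (6.2) gives
$$\int_{\Omega_i}|(e\pm\tau_i)^D|^2\,dx\le\gamma^2|\Omega_i|+c\eta.$$
The parallelogram identity then yields
$$\|e^D\|_{L^2}^2\le\int_\Omega\Big(\gamma^2-\max_{i\le k}|\tau_i^D|^2\Big)dx+ck\eta.$$
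By (i), the right-hand side is small if we choose first $k$ large and then $\eta$ small. Lemma 3.1 gives (6.2).

By Theorem 5.2, there is a single program $w$ whose trajectory $\sigma$ from zero passes within $\eta/2$ of each of $\pm\tau_1,\dots,\pm\tau_k$. Let $\kappa$ be given by Lemma 6.1 for $w$ and $\eta/2$. Suppose that $\sigma_0\in C$ satisfies
$$\|\sigma_0\|^2-\|S_w\sigma_0-S_w0\|^2\le\kappa.$$
Then $\operatorname{dist}(\sigma_0+\sigma(t),C)\le\eta/2$ for all $t$, and (6.2) gives $\|\sigma_0\|\le\varepsilon$. For all other $\sigma_0$, the distance drops by at least $\kappa/(2\rho)$. Thus
$$\|S_w\sigma_0-S_w0\|\le\max\Big\{\varepsilon,\ \|\sigma_0\|-\frac\kappa{2\rho}\Big\}\qquad\forall\sigma_0\in C.$$
Using Theorem 5.2 again, choose $w'$ with $\|S_{(w,w')}0\|\le\min\{\varepsilon,\kappa/(4\rho)\}$. Then
$$\|S_{(w,w')}\sigma_0\|\le\max\Big\{2\varepsilon,\ \|\sigma_0\|-\frac\kappa{4\rho}\Big\}.$$
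After $\lceil4\rho^2/\kappa\rceil$ repetitions of $(w,w')$, every stress has norm at most $2\varepsilon$.

**(ii) is equivalent to (iii).** Clearly (iii) implies (ii). Conversely, let $w$ be as in (ii). Since $\mu$ has full support, almost surely $W_m$ contains, for all large $m$, a block of consecutive strokes whose strokewise difference from $w$ has length at most $\varepsilon$. In that case $\operatorname{diam}S_{W_m}C\le4\varepsilon$ by (3.3). Hence this diameter tends to zero almost surely, and it is bounded by $2\rho$. Now (iii) follows from Theorem 5.3 and
$$\|S_{V_m}\sigma_0\|\le\|S_{V_m}0\|+\operatorname{diam}S_{W_m}C.$$

**(ii) implies (i).** Suppose that $A=\{\beta\le\gamma-2\eta\}$ has positive measure for some $\eta>0$. We show that $\operatorname{diam}S_wC\ge c_0$ with $c_0>0$ independent of $w$, which contradicts (ii).

Let $\sigma$ be the trajectory of $w$ from zero. Fix $\delta>0$ and a finite $\delta$-net $\sigma_1,\dots,\sigma_k\in\mathcal R$ of its range. Choose $\chi\in C_c^\infty(\Omega;[0,1])$ equal to one on an open set $\Omega'$ with $|A\cap\Omega'|>|A|/2$.

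Near $\operatorname{supp}\chi$, the mollifications $\sigma_{i,h}$ are divergence free and take values in $K$. The pressure $p=\frac1n\operatorname{tr}\sigma_i$ solves $\Delta p=-\operatorname{div}\operatorname{div}\sigma_i^D$ with bounded $\sigma_i^D$. By the interior Calderón–Zygmund estimate, $\sigma_i\in L^n_{\rm loc}$. Thus $d_{i,h}=\sigma_{i,h}-\sigma_i\to0$ in $L^n(\operatorname{supp}\chi)$. For all $\varphi\in\mathbf H^1(\Omega)$,
$$(\chi d_{i,h},\nabla^s\varphi)=-(d_{i,h}\nabla\chi,\varphi).$$
The left-hand side does not change if we subtract an infinitesimal rigid motion $\psi$ from $\varphi$. On a smooth connected subdomain containing $\operatorname{supp}\chi$, the Sobolev–Korn inequality
$$\inf_\psi\|\varphi-\psi\|_{L^{n/(n-1)}}\le c\|\nabla^s\varphi\|_{L^1}$$
holds [15, Chapter II]. Therefore
$$|(\chi d_{i,h},\nabla^s\varphi)|\le c\|d_{i,h}\|_{L^n(\operatorname{supp}\chi)}\|\nabla^s\varphi\|_{L^1(\Omega)}.$$
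By the Hahn–Banach theorem, there are $r_{i,h}\to0$ in $\mathbb L^\infty(\Omega)$ with $(\chi d_{i,h}-r_{i,h},\nabla^s\varphi)=0$ for all $\varphi\in\mathbf H^1(\Omega)$. Since linear $\varphi$ are allowed, $\chi d_{i,h}-r_{i,h}$ has mean zero and belongs to $H$.

The mollifications converge almost everywhere. So for small $h$, the open set
$$G_h=\{x\in\Omega':|\sigma_{i,h}^D(x)|<\gamma-\eta\ \text{ for all }i\le k\}$$
has measure at least $|A|/2$. Fix a nonzero, smooth, symmetric and divergence-free field $e_0$ with compact support in the unit ball and $|e_0|\le\eta$. An Airy function in the first two variables provides one. Cover at least half of $G_h$ by finitely many disjoint balls $B_{s_j}(x_j)\subset G_h$, and set
$$e(x)=\sum_je_0\big((x-x_j)/s_j\big).$$
Then $e\in C$ and $\|e\|\ge c_0>0$, where $c_0$ is independent of $w$, $\delta$ and $h$.

The fields $\sigma_i+\chi d_{i,h}\pm e$ take values in $K$. Hence
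$$\frac\gamma{\gamma+\|r_{i,h}\|_{L^\infty}}\big(\sigma_i+\chi d_{i,h}-r_{i,h}\pm e\big)\in C.$$
For small $h$, we thus have $\operatorname{dist}(\sigma(t)\pm e,C)\le2\delta$ for all $t$.

Let $\hat\sigma$ be the trajectory of $w$ from $e$, and let $\xi,\hat\xi$ be as in (3.1). Then
$$\tfrac12\tfrac d{dt}\|\hat\sigma-\sigma-e\|^2=\langle\xi,\hat\sigma-\sigma\rangle+\langle\xi,(\sigma-e)-\sigma\rangle+\langle\hat\xi,(\sigma+e)-\hat\sigma\rangle\le4\delta\|R\dot u_w\|,$$
by (3.1) and (3.4). It follows that $\|S_we-S_w0\|\ge c_0-\sqrt{8\delta|w|}$. Since $\delta$ is arbitrary, $\operatorname{diam}S_wC\ge c_0$. ∎

## 7. Consequences for Stress Tracking

Let $\Gamma_N\neq\emptyset$, let $\mathcal X_c$ be a Hilbert space, and let $\mathcal G:\mathcal X_c\to\mathbf H^1(\Omega)$ be linear and continuous. We take
$$U=\overline{\mathcal G(\mathcal X_c)+\mathbf H^1_D(\Omega)}$$
and assume that $\mathfrak a\in H^1(0,T;\mathbf H^1(\Omega))$ satisfies $\dot{\mathfrak a}(t)\in U$ almost everywhere. Let $j(\alpha)$ be the infimum in (P).

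**Corollary 7.1 (Vanishing Tikhonov parameter).**

(a) *If $\sigma_0\in\mathcal R$, then*
$$\lim_{\alpha\to0}j(\alpha)=\tfrac12\inf_{\tau\in\mathcal R}\|\tau-\sigma_d\|_{L^2}^2.$$
*This limit depends neither on $\sigma_0$ nor on $\mathfrak a$, and it vanishes for $\sigma_d=0$.*

(b) *For the von Mises condition with $\beta=\gamma$ almost everywhere, $j(\alpha)\to0$ for all $\sigma_0\in C$ and $\sigma_d\in\mathcal R$.*

(c) *If $\sigma_0=\sigma_d=0$ and $\mathfrak a(t)=(t/T)\,v$ with $v\in\mathcal G(\mathcal X_c)+\mathbf H^1_D(\Omega)$, then $j(\alpha)\le c\,\alpha^{1/5}\log^2\alpha$ for $\alpha\le\frac12$.*

*Proof.* The limit of $j(\alpha)$ is the infimum of the tracking term over all controls. In (a), every final stress lies in $\mathcal R$, which gives the lower bound.

Conversely, let $\tau\in\mathcal R$. By Theorem 5.2, there is a program $w$ with $[w]=\mathfrak a(T)-\mathfrak a(0)$ that takes $\sigma_0$ as close to $\tau$ as we wish. In case (b), we obtain such a program by using Theorem 6.2(ii) first. Rescale $u_w$ to $[0,T]$. Then
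$$u_w-\mathfrak a+\mathfrak a(0)\in H^1_0(0,T;U).$$
This function is an $H^1$-limit of piecewise affine functions that vanish at $0$ and $T$ and have nodal values in $\mathcal G(\mathcal X_c)+\mathbf H^1_D(\Omega)$. Since $R$ vanishes on $\mathbf H^1_D(\Omega)$, estimate (3.3) yields admissible controls whose final stresses converge to $S_w\sigma_0$. This proves (a) and (b).

For (c), choose $\ell_*\in\mathcal X_c$ with $R\mathcal G\ell_*=Rv$. Let $\theta(t)v$ run through $F_N(v)$ at constant speed, and put $\ell(t)=(\theta(t)-t/T)\ell_*$. Theorem 4.3 gives
$$j(\alpha)\le c\,(N^{-1}\log^2N+\alpha N^4).$$
Now take $N$ of order $\alpha^{-1/5}$. ∎

*Remark 7.2.* Consider the rectangular beam of [9, section 6]. By [9, Lemma 6.1], $\mathcal G(\mathcal X_c)+\mathbf H^1_D(\Omega)$ contains $\mathbf H^2(\Omega)$. In particular, affine data are available, and they produce homogeneous uniaxial tension up to yield. Hence $\beta=\gamma$. The optimal value of that test problem therefore tends to zero for every admissible initial stress, and (c) applies to the data used there.

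## 8. Counterexamples

### 8.1. Nonsymmetric Yield Sets

**Theorem 8.1 (Necessity of symmetry).** *Let $K$ be as in section 2, but with $K\ne-K$, and let $\Gamma_N=\emptyset$. Then there are an elasticity tensor $\mathbb C$, a one-dimensional space $U$ of trace-free linear displacements and a stroke $v\in U$ such that*
$$\inf_w\|S_wS_v0\|>0.$$

*Proof.* Let $h$ be the support function of $K_D$. The function $\log h(E)-\log h(-E)$ is locally Lipschitz on the connected set of nonzero trace-free symmetric matrices. It is odd and not identically zero, so it is not constant. Hence there is $E$ such that $h$ is differentiable at $\pm E$ and
$$\frac a{h(E)}+\frac b{h(-E)}\neq0,\qquad\text{where }a=(\nabla h)(E),\quad b=(\nabla h)(-E).\tag{8.1}$$
The matrices $a$ and $b$ are the unique maximizer and minimizer of $\tau\mapsto E:\tau$ on $K_D$. The segment $[a,b]$ does not contain zero. Indeed, $sa+(1-s)b=0$ implies $sh(E)=(1-s)h(-E)$, and together these contradict (8.1).

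Define
$$\mathbb C\epsilon=\epsilon-\frac{E:\epsilon}{E:E}\,E+\frac{(a-b):\epsilon}{(a-b):E}\,(a-b).$$
This tensor is symmetric and positive definite, with $\mathbb CE=a-b$ and $\mathbb CI=I$. Let $U$ be spanned by $x\mapsto Ex$.

For $u_D=\theta(t)Ex$ and a constant initial stress in $K_D$, the solution is constant in space. It is determined by
$$\sigma\in K_D,\qquad(\mathbb A\dot\sigma-\dot\theta E):(\tau-\sigma)\ge0\quad\forall\tau\in K_D.\tag{8.2}$$
The segment $[a,b]$ is invariant. To see this, let $s\in[0,1]$ solve $\dot\theta-\dot s\in\partial I_{[0,1]}(s)$. Then $\sigma=b+s(a-b)$ satisfies $\mathbb A\dot\sigma-\dot\theta E=(\dot s-\dot\theta)E$, and (8.2) holds by the extremality of $a$ and $b$.

Now let $\sigma(0)=0$ and $\theta(t)=t$. Testing (8.2) with $a$ gives
$$\int_0^\infty E:(a-\sigma)\,dt\le\tfrac12\mathbb Aa:a.$$
Since $a$ is the unique maximizer, $\sigma(t_j)\to a$ along some sequence. Choose a stroke $v$ with $\|S_v0-a\|\le\frac12\operatorname{dist}(0,[a,b])$. For every $w$ we have $S_wa\in[a,b]$, and therefore
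$$\|S_wS_v0\|\ge\tfrac12\operatorname{dist}(0,[a,b])>0.\qquad∎$$

### 8.2. A Lower Bound for a Thick Ring

Finally, we show that Theorem 5.2 fails for $\varepsilon=0$ and that the decay in Theorem 4.3 is at best algebraic. Let
$$\Omega=\{x\in\mathbb R^2:1<|x|<2\},\qquad\Gamma_D=\{|x|=2\}.$$
Let $\mathbb C$ be the identity, and take the von Mises condition with $\gamma=1/\sqrt2$.

**Proposition 8.2.** *Let $\sigma_0=0$ and $u_D=\theta(t)x$, where $\theta\in H^1(0,T)$, $\theta(0)=0$ and $\max|\theta|\ge2$. With $L=\int_0^T|\dot\theta|\,dt$, we have*
$$\|\sigma(T)\|\ge\frac1{2+4L}.$$
*If $\theta$ consists of $N$ monotone pieces, then also $\|\sigma(T)\|\ge1/(2N)$.*

*Proof.* By uniqueness, the stress is invariant under rotations and reflections. The invariant fields in $H$ are
$$\sigma=s\,e_r\otimes e_r+(s+q)\,e_\phi\otimes e_\phi,\qquad s(r)=\int_1^r\frac{q(r')}{r'}\,dr',$$
and the yield condition reads $|q|\le1$. For two such fields, integration by parts gives
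$$\frac{(\sigma,\tilde\sigma)}{2\pi}=\int_1^2q\tilde q\,r\,dr+4s(2)\tilde s(2),\qquad\frac{(I,\tilde\sigma)}{2\pi}=4\tilde s(2).$$
With $\zeta(t)=4(\theta(t)-s(t,2))$, inequality (3.1) thus implies
$$\int_1^2\Big(\dot q-\frac{\dot\zeta}{r^2}\Big)(\tilde q-q)\,r\,dr\ge0\qquad\text{whenever }|\tilde q|\le1.$$
This problem decouples in $r$. Hence $r^2q(t,r)=p(t,r^2)$, where $p(\cdot,y)$ solves
$$\dot\zeta-\dot p\in\partial I_{[-y,y]}(p),\qquad p(0,y)=0.$$

Almost everywhere we have $\dot p\in\{0,\dot\zeta\}$ and $4\dot\theta=\dot\zeta+4\int_1^2\dot q\,dr/r$. So $\dot\zeta$ has the sign of $\dot\theta$, and $|\dot\zeta|\le4|\dot\theta|$. Moreover, $|s(t,2)|\le\log2$ gives $\max|\zeta|>4$.

Let $\theta$ have $N$ monotone pieces. We recall the classical memory structure of $p$, cf. [1, 8]. A piece on which $\zeta$ increases by $d$ replaces $p(y)$ by $\min\{y,p(y)+d\}$, and a decreasing piece acts symmetrically. Since $p$ is $1$-Lipschitz in $y$, each piece overwrites $p$ by $\pm y$ on an interval starting at $y=0$ and adds a constant elsewhere. By induction, $p(T,\cdot)$ is piecewise affine with slopes $\pm1$ on $(0,\max|\zeta|)$, and it equals $\zeta(T)$ beyond.

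Let $k$ be the number of maximal affine segments in $(1,4)$. The slope at $y$ is the sign of the last piece that overwrote $y$. If $y>1$, then $p(\cdot,1)$ equals this sign at the end of that piece. These last overwriting times are monotone in $y$. Hence $p(\cdot,1)$ moves between $-1$ and $1$ at least $k-1$ times. This gives $k\le N$ and $2(k-1)\le4L$.

On a segment of length $l$, we have $\int p^2\,dy\ge l^3/12$. The $k$ lengths add up to $3$, so
$$\|\sigma(T)\|^2\ge\pi\int_1^4\frac{p(T,y)^2}{y^2}\,dy\ge\frac\pi{16}\cdot\frac{27}{12k^2}\ge\frac1{4k^2}.$$
Both estimates follow. The first one extends to all $\theta\in H^1(0,T)$ by (3.3) and piecewise affine interpolation, with a maximum point of $|\theta|$ among the nodes. ∎

*Remark 8.3.* For this ring, take $\mathcal X_c=\mathbb R$, $\mathcal G\ell=\ell x$, $\mathfrak a=2tx/T$ and $\sigma_d=0$. Then $L\le2+\sqrt T\|\dot\ell\|_{L^2}$, and Proposition 8.2 yields $j(\alpha)\ge c\sqrt\alpha$ for $\alpha\le1$, with $c>0$. We have not closed the gap between these lower bounds and the upper bounds of Theorem 4.3 and Corollary 7.1(c). Likewise, the proofs of Theorems 5.2, 5.3 and 6.2 give no rate.
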